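\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{condition}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eqd}{\overset{\mathrm d}{=}}
\newcommand{\dw}{d_{\mathrm W}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\title{\bf Convergence of monotone leader election algorithms:\\
a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A field of $n$ players is thinned at random, round after round, and $X_n$ is
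the number of rounds that it takes to single out a winner. Suppose that the
number of survivors of a round increases stochastically with $n$, is
concentrated near $\al n$ for some $\al\in(0,1)$, and has a mean whose
increments tend to $\al$ fast enough. Janson, Lavault and Louchard proved that
$X_n$ is then approximated, in the total variation and Wasserstein distances,
by $\ceil{Z+\log_{1/\al}n}$, where $Z$ has a bounded density.

We give a short, self-contained proof of their full theorem, with a weaker
concentration hypothesis. We write $X_n$ as the time that an increasing Markov
chain $M_k$, the Siegmund dual, needs to reach level $n$. The variable $Z$ is
the almost sure limit of $k-\log_{1/\al}M_k$, and the theorem follows by
inverting this relation.
\end{abstract}

\section{The general convergence theorem}\label{Smain}

We work in the model of Janson, Lavault and Louchard \cite{JLL}. A round that
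begins with $n$ players ends with a random number $Y_n$ of them, whose law
depends on $n$ and not on the earlier rounds. Let $X_n$ be the number of rounds
played until a field of $n$ has been reduced to one. Thus $X_1=0$ and
\begin{equation}\label{rec}
\P(X_n\le k+1)=\sum_{i=1}^n\P(Y_n=i)\,\P(X_i\le k),\qquad n\ge2,\ k\ge0.
\end{equation}
Our aim is a simpler proof of the limit theorem for $X_n$ in
\cite[Theorem 1.3]{JLL}.

Fix $\al\in(0,1)$. \emph{Throughout, $\log$ denotes the logarithm to base
$1/\al$}, so that $\log\al=-1$.

\begin{condition}\label{C}
We have $1\le Y_n\le n$ for all $n$, and $\P(Y_n=n)<1$ when $n\ge2$. Moreover,
there are $c,\eps>0$ such that, with $\de_n:=c(1+\log n)^{-1-\eps}$,
\begin{enumerate}
\item[\rm(i)] $\P(Y_{n+1}\le j)\le\P(Y_n\le j)$ for all $n,j\ge1$;
\item[\rm(ii)] $\E Y_{n+1}-\E Y_n=\al+O(\de_n)$;
\item[\rm(iii)] $\P(|Y_n-\al n|>\de_n n)=O(n^{-1-\eps})$.
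\end{enumerate}
\end{condition}

In \cite[Condition 1.1]{JLL}, $\de_n$ is any sequence that is
$O((\log n)^{-1-\eps})$, and the bound in (iii) is $O(n^{-2-\eps})$. Since
(ii) and (iii) remain true when $\de_n$ is enlarged or $\eps$ is decreased,
that condition implies ours.

The total variation distance $\dtv(A,B)$ and the Wasserstein distance
$\dw(A,B)$ are the infima of $\P(A'\ne B')$ and of $\E|A'-B'|$, respectively,
over all pairs with $A'\eqd A$ and $B'\eqd B$. For integer-valued variables,
$\dtv\le\dw$. Limits and $O$-estimates refer to $n\to\infty$ unless we say
otherwise.

\begin{thm}\label{T}
Assume Condition \ref{C}. There are random variables $T_n\eqd X_n$ and an
integrable random variable $Z$, all on one probability space, such that the
distribution function $F$ of $Z$ has a bounded density and
\begin{equation}\label{L1}
\E\bigl|T_n-\ceil{Z+\log n}\bigr|\to0.
\end{equation}
Consequently, with $\Delta F(x):=F(x)-F(x-1)$,
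\begin{gather}
\dtv(X_n,\ceil{Z+\log n})\to0,\qquad \dw(X_n,\ceil{Z+\log n})\to0,
 \label{dist}\\
\sum_{k\in\bbZ}|\P(X_n\le k)-F(k-\log n)|\to0,\label{sum}\\
\sup_{k\in\bbZ}|\P(X_n\le k)-F(k-\log n)|\to0,\label{sup}\\
\sup_{k\in\bbZ}|\P(X_n=k)-\Delta F(k-\log n)|\to0.\label{local}
\end{gather}
In addition,
\begin{equation}\label{mean}
\E X_n=\log n+\phi(n)+o(1),
\end{equation}
where $\phi(t):=\E\ceil{Z+\log t}-\log t$ is locally Lipschitz on $(0,\infty)$
and satisfies $\phi(\al t)=\phi(t)$.
\end{thm}

Instead of asking how many rounds $n$ players need, we ask how many players
can be dealt with in $k$ rounds. The answer is a single Markov chain $M_k$,
which serves for all $n$. We show that its expected number of visits to $n$ is
$O(1/n)$. This bound makes $k-\log M_k$ converge, and it also gives the limit
a bounded density.

\begin{proof}
\emph{Step 1: the dual chain.}
For $j,n\ge1$ put
\[
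Q(j,n):=\P(Y_n\le j)-\P(Y_{n+1}\le j).
\]
This is nonnegative by (i) and vanishes when $n<j$. By (iii),
$\P(Y_n\le j)\to0$ for fixed $j$, so $\sum_{m\ge n}Q(j,m)=\P(Y_n\le j)$. The
case $n=1$ shows that $Q$ is a transition matrix. Let $(M_k)_{k\ge0}$ be the
corresponding nondecreasing Markov chain with $M_0=1$. Then
\[
\P(M_{k+1}\ge n)=\sum_j\P(M_k=j)\,\P(Y_n\le j)
=\sum_{i=1}^n\P(Y_n=i)\,\P(M_k\ge i).
\]
This is the recursion \eqref{rec}. Since $\P(M_k\ge n)$ and $\P(X_n\le k)$
agree when $k=0$ or $n=1$, they agree always. Hence
\begin{equation}\label{dual}
T_n:=\min\{k:M_k\ge n\}\eqd X_n .
\end{equation}

\emph{Step 2: the expected number of visits.}
Let $g(n):=\sum_{k\ge0}\P(M_k=n)$. This is finite, because the chain never
returns to a state that it has left and $Q(n,n)=\P(Y_{n+1}=n+1)<1$. We claim
that $G(n):=ng(n)$ is bounded. Conditioning on the previous state gives
\begin{equation}\label{green}
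G(n)=\sum_{j\le n}w_n(j)G(j)\quad(n\ge2),
\qquad\text{where } w_n(j):=\frac nj\,Q(j,n).
\end{equation}

Let $J_n:=\{j:|j-\al n|\le2\de_nn\}$. For $j\in J_n$ we have
$j/(\al n)=1+O(\de_n)$, and by (ii),
$\sum_jQ(j,n)=\E Y_{n+1}-\E Y_n=\al+O(\de_n)$. For $j\notin J_n$, (iii) gives
$Q(j,n)\le\min\{\P(Y_n\le j),\P(Y_{n+1}>j)\}=O(n^{-1-\eps})$, uniformly in
$j$. Therefore
\begin{equation}\label{weights}
\sum_{j\in J_n}w_n(j)\le1+O(\de_n),\qquad
\sum_{j\notin J_n}w_n(j)=O(n^{-\eps}\log n).
\end{equation}

We compare $G$ with $h(j):=2-(1+\log j)^{-\eps/2}\in[1,2]$. On $J_n$ we have
$1+\log j=\log n+O(\de_n)$, so \eqref{weights} yields, for all large $n$,
\begin{equation}\label{super}
\sum_{j\le n}w_n(j)h(j)\le2-(\log n)^{-\eps/2}+O(\de_n)<h(n).
\end{equation}
The last inequality holds because
$(\log n)^{-\eps/2}-(1+\log n)^{-\eps/2}\ge\frac\eps2(1+\log n)^{-1-\eps/2}$,
which is of larger order than $\de_n$. If, for such an $n$, the ratio
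$r=G(n)/h(n)$ exceeded $G(j)/h(j)$ for all $j<n$, then \eqref{green} and
\eqref{super} would give $G(n)<rh(n)$, a contradiction. So $G/h$ is bounded,
and
\begin{equation}\label{key}
g(n)=O(1/n).
\end{equation}

\emph{Step 3: the limit.}
Let $Z_k:=k-\log M_k$ and $V:=\sum_{k\ge0}|Z_{k+1}-Z_k|$. A transition from
$j$ to $n$ changes $Z_k$ by $\log(j/(\al n))$, which is $O(\de_n)$ for
$j\in J_n$ and $O(\log n)$ for every $j\le n$. The expected number of such
transitions is $g(j)Q(j,n)=G(j)w_n(j)/n$. By \eqref{weights} and \eqref{key},
\[
\E V=\sum_{n}\frac1n\sum_{j\le n}G(j)w_n(j)\Bigl|\log\frac j{\al n}\Bigr|
=\sum_n O\Bigl(\frac{\de_n+n^{-\eps}\log^2n}{n}\Bigr)<\infty.
\]
Thus $Z_k$ converges almost surely to a limit $Z$, and $|Z_k-Z|\le V$ for all
$k$. In particular, $Z$ is integrable and $M_k\to\infty$.

\emph{Step 4: the density.}
Let $u<v$. For every $i\in\bbZ$ we have $\log M_{m+i}-m\to i-Z$ almost surely
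as $m\to\infty$. By Fatou's lemma and \eqref{key}, there is a constant $C$,
independent of $u$ and $v$, such that
\begin{align*}
\sum_{i\in\bbZ}\P(u<i-Z<v)
&\le\liminf_{m\to\infty}\sum_{k\ge0}\P(u<\log M_k-m<v)\\
&=\liminf_{m\to\infty}\sum_{n:\;m+u<\log n<m+v}g(n)\le C(v-u).
\end{align*}
Applying this with $u'<u$ and letting $u'\uparrow u$, we may include the left
endpoint. Put $\Phi(s):=\E\ceil{Z+s}$. Since $[x,y)$ contains
$\ceil y-\ceil x$ integers,
\begin{equation}\label{lip}
\Phi(v)-\Phi(u)=\sum_{i\in\bbZ}\P(u\le i-Z<v)\le C(v-u).
\end{equation}
The term $i=0$ is $F(-u)-F(-v)$, so $F$ is Lipschitz and has a density bounded
by $C$. Also $\Phi$ is Lipschitz and $\Phi(s+1)=\Phi(s)+1$, which gives the
stated properties of $\phi(t)=\Phi(\log t)-\log t$.

\emph{Step 5: inversion.}
Let $n\ge2$, $s=\log n$ and $T=T_n$. The inequalities $M_{T-1}<n\le M_T$ say
that $T-1-Z_{T-1}<s\le T-Z_T$, that is,
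\[
\ceil{Z_T+s}\le T\le\ceil{Z_{T-1}+s}.
\]
So both $T$ and $A_n:=\ceil{Z+s}$ lie between $\ceil{Z+s-R_n}$ and
$\ceil{Z+s+R_n}$, where $R_n:=\max(|Z_T-Z|,|Z_{T-1}-Z|)\le V$. For any
$\eta>0$ it follows that
\[
\E|T_n-A_n|\le\bigl(\Phi(s+\eta)-\Phi(s-\eta)\bigr)
+\E\bigl((2V+1)\ett[R_n>\eta]\bigr).
\]
The first term is at most $2C\eta$ by \eqref{lip}. Each $M_k$ is finite, so
$T_n\to\infty$ and $R_n\to0$ almost surely. Hence the second term tends to $0$
by dominated convergence. This proves \eqref{L1}.

Now \eqref{dist} and \eqref{mean} are immediate. Since
$\P(A_n\le k)=F(k-\log n)$, the sum in \eqref{sum} is at most
$\E\sum_k|\ett[T_n\le k]-\ett[A_n\le k]|=\E|T_n-A_n|$. Finally, \eqref{sum}
implies \eqref{sup}, and \eqref{local} follows by taking differences.
\end{proof}

\begin{rem}
The only earlier proof that we know of in this generality is the one in
\cite{JLL}. It uses the completeness of $\dw$ to produce a separate limit law
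for each value of $\log n$ modulo $1$, proves that these laws vary
continuously, and pieces $F$ together from them. It must then show that $F$ is
a distribution function. Prohorov's theorem supplies the limits at
$\pm\infty$, and two lemmas of Janson \cite{J} supply the monotonicity and the
passage to $\dtv$. None of this is needed above, where $Z$ is the sum of an
absolutely convergent random series.

What we keep from \cite{JLL} is the estimate \eqref{key}. By \eqref{dual},
$g(n)=\E X_{n+1}-\E X_n$, so \eqref{green} and \eqref{key} are
\cite[(1.17) and (1.19)]{JLL} in another notation. There the increments are
first shown to be bounded, and the bound is then improved by an induction over
geometric scales. Step 2 replaces both stages by one use of the standard
maximum principle.
\end{rem}

\begin{rem}
Relation \eqref{sup} determines a distribution function $F$ uniquely. Indeed,
right continuity gives $F(x)=\lim_{k\to\infty}\P(X_{n_k}\le k)$, where
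$n_k=\floor{\al^{x-k}}$. Each of the relations in \eqref{dist} and \eqref{sum}
implies \eqref{sup}. Under Condition \ref{C}, the relations
\eqref{dist}--\eqref{sup} are therefore equivalent requirements on $F$, and
our $F$ is the function found in \cite{JLL}.
\end{rem}

\begin{rem}
The proof in \cite{JLL} also yields the rate $O((\log n)^{-\eps})$, which is
not part of the theorem stated there. The same rate holds in \eqref{L1}. For
real $t>1$ let $T_t:=\#\{k\ge0:M_k<t\}$. For large $t$,
\[
T_t-1-T_{\al t}=\sum_{k\ge0}\bigl(\ett[M_{k+1}<t]-\ett[M_k<\al t]\bigr),
\]
and so, with $n=\ceil t$,
\[
\E|T_t-1-T_{\al t}|
\le\sum_{j<\al t}g(j)\P(Y_n\le j)+\sum_{\al t\le j\le n}g(j)\P(Y_n>j)
=O(\de_n).
\]
Here the terms with $j\in J_n$ contribute $O(\de_n)$ by \eqref{key}, and the
others contribute $O(n^{-1-\eps}\log n)$ by \eqref{key} and (iii). Summing
along a geometric sequence gives
$\E|T_{\al^{-m}n}-m-T_n|=O((\log n)^{-\eps})$, uniformly in $m\ge1$. Step 5
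does not use that $n$ is an integer, so
$T_{\al^{-m}n}-m\to\ceil{Z+\log n}$ in $L^1$ as $m\to\infty$. The rate
follows.
\end{rem}

\begin{rem}
The construction in Step 1 is due to Siegmund \cite{S}, and dual processes
have been used for absorption times before. H\'enard \cite{H} studied the
depth of a $\Lambda$-coalescent through the hitting times of its fixation
line. Closest to our approach is the work of Alsmeyer, Kabluchko and Marynych
\cite{AKM} on elections in which the survivors are chosen by a random walk.
Their dual is a Galton--Watson process, and they obtain the subsequential
limit laws of the number of rounds from its martingale limit
\cite[Theorem 2.3]{AKM}. Under Condition \ref{C} the dual need not have the
branching property, and Steps 2--4 take the place of branching process theory.
For elections by coin tossing, a different Markov chain approach, based on
boundary theory, is given by Gr\"ubel and Hagemann \cite{GH}.
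\end{rem}

\section{Extensions}

Fix an integer $a\ge1$, and let the election end once $a$ or fewer players
remain. This variant is treated in \cite[Section 2]{JLL}. For the dual chain
it is only a change of starting point.

\begin{thm}\label{Ta}
Assume Condition \ref{C}, and let $X_n^{(a)}$ be the number of rounds until at
most $a$ players remain. Then Theorem \ref{T} holds for $X_n^{(a)}$, with a
variable $Z$ and a function $\phi=\phi_a$ that depend on $a$.
\end{thm}

\begin{proof}
Take $M_0=a$. Now \eqref{rec} holds for $n>a$, and
$\P(M_k\ge n)=\P(X^{(a)}_n\le k)$ is clear when $k=0$ or $n\le a$. This gives
\eqref{dual}. Steps 2--5 are unchanged, except that \eqref{green} and Step 5
are used for $n>a$ only.
\end{proof}

The next result is \cite[Theorem 2.2]{JLL}, where a modification of the main
proof is outlined. It can instead be deduced from the formula for the mean.

\begin{thm}
Assume Condition \ref{C}. For $1\le i\le a$, let $\pi_i(n)$ be the probability
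that an election with $n$ players and threshold $a$ ends with exactly $i$
players. Then $\pi_i(n)=\psi_i(n)+o(1)$, where $\psi_i$ is locally Lipschitz
on $(0,\infty)$ and $\psi_i(\al t)=\psi_i(t)$.
\end{thm}

\begin{proof}
Redefine $Y_m:=1$ for $m\le a$. This preserves Condition \ref{C} and does not
affect $\pi_i(n)$. Run the modified election until one player is left, and let
$2\le i\le a$. The number of rounds that begin with $i$ players is
$X_n^{(i-1)}-X_n^{(i)}$. It equals $1$ with probability $\pi_i(n)$ and $0$
otherwise. By Theorem \ref{Ta} for the modified election, we may take
$\psi_i:=\phi_{i-1}-\phi_i$. Finally put $\psi_1:=1-\sum_{i=2}^a\psi_i$.
\end{proof}

With $a=i$, this also gives the asymptotics of the probability that the number
of players is ever equal to $i$, as in \cite[Theorem 2.3]{JLL}.

\section{Examples}

\begin{example}[random halving]
Let $Y_n=\floor{(n+I)/2}$ for $n\ge2$, where $I$ is a fair random bit, as in
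\cite[Example 3.1]{JLL}. Condition \ref{C} holds with $\al=1/2$. Since
$Y_n\le j$ exactly when $n\le2j+1-I$, a step of the dual chain appends a fair
bit to the binary expansion of $M_k$. Hence $2^{-k}M_k$ converges to a
variable $U$ that is uniform on $[1,2]$, and $Z=-\log_2U$. This explains the
formula $F(x)=2-2^{-x}$, $-1\le x\le0$, found in \cite{JLL}.
\end{example}

\begin{example}[deterministic halving]
The rule $Y_n=\floor{n/2}$, $n\ge2$, of \cite[Example 3.2]{JLL} satisfies (i)
and (iii) but not (ii). Here $M_k=2^{k+1}-1$, so $g(n)=1$ for infinitely many
$n$ and \eqref{key} fails. The limit $Z=-1$ exists but has no density.
\end{example}

\begin{example}[coin tossing]
Suppose that one player is exempt from elimination and that each of the others
survives a round independently with probability $p\in(0,1)$. Then $Y_n-1$ is
binomial with parameters $n-1$ and $p$, and Condition \ref{C} holds with
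$\al=p$. The event $Y_n\le j$ says that the $j$th success in a sequence of
tosses comes at toss $n$ or later. Thus $(M_k)$ is a Galton--Watson process
with geometric offspring on $\{1,2,\dots\}$, as in \cite[Example 2.5]{AKM}.
Since $\P(M_k\ge n)=\P(X_n\le k)=(1-p^k)^{n-1}$, the limit of $p^kM_k$ is a
standard exponential variable, and $F$ is the Gumbel distribution function
$F(x)=\exp(-p^x)$.
\end{example}

\end{document}
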